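\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,mathtools}
\usepackage[margin=30truemm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\Las}{\mathrm{Las}}
\newcommand{\Xh}{\widehat{\bm{X}}}
\newcommand{\FZ}[1]{\mathcal{F}_{{\rm ZVP},#1}}
\newcommand{\FN}[1]{\mathcal{F}_{{\rm NN},#1}}
\newcommand{\FB}{\mathcal{F}_{\rm BD}}
\newcommand{\FA}{\mathcal{F}_{\rm AW}}
\newcommand{\KZ}[1]{\mathcal{K}_{{\rm ZVP},#1}}
\newcommand{\KN}[1]{\mathcal{K}_{{\rm NN},#1}}

\title{Generalized doubly nonnegative relaxations of\\rank-one semidefinite programs and their exact strength}
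\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In this study, we determine what the three generalized doubly nonnegative cones compared by Nishijima and Nakata compute when they relax the completely positive reformulation of a rank-one semidefinite program with fixed trace.
The Nishijima--Nakata cone gives exactly Lasserre's relaxation of order $4$, and level $r$ of its hierarchy gives exactly order $2r+4$.
Each even level $r\ge2$ of the Zuluaga--Vera--Pe\~{n}a hierarchy gives exactly order $r+2$, whereas for the max-cut problem, levels $0$ and $1$ return the total weight of the graph.
The Burer--Dong relaxation of max-cut is the second lifting of Anjos and Wolkowicz with positive semidefiniteness required only on products of two linear forms.
It is exact precisely on weakly bipartite graphs.
Its value is NP-hard to compute, although it is never better than that of a semidefinite program of polynomial size.
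\end{abstract}

\section{Introduction}\label{sec:intro}
Generalized completely positive programming (GCPP) is linear optimization over an affine section of the convex cone generated by $\bm{z}\bm{z}^\top$, where $\bm{z}$ ranges over a closed cone $\mathbb{K}$.
One of its main applications is rank-constrained semidefinite programming (SDP), which Bai, Mitchell, and Pang~\cite{BMP2016} reformulated as GCPP over a product of a nonnegative orthant and three positive semidefinite cones.
The reformulation is as hard as the original problem, so its usefulness depends on the available relaxations.

Nishijima and Nakata~\cite{NN} compared three generalized doubly nonnegative (GDNN) cones that serve this purpose.
The ZVP- and NN-type cones are dual to the zeroth levels of the hierarchies of Zuluaga, Vera, and Pe\~{n}a~\cite{ZVP2006} and of Nishijima and Nakata~\cite{NN2024}, respectively.
The BD-type cone is due to Burer and Dong~\cite{BD2012}.
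The three cones were tested in \cite[Section~5.2]{NN} on max-cut instances with three and five vertices.
The NN-type bound was exact whenever it could be computed, the BD-type bound was always exact but expensive, and the ZVP-type bound was sometimes slightly too large.
These observations raise a question: \emph{which bounds are being computed, and where do they stand among the known relaxations of the original problem?}

Comparisons of this kind are known when $\mathbb{K}$ is a nonnegative orthant.
The usual doubly nonnegative relaxation of max-cut is equivalent to the basic SDP relaxation~\cite{GBT2012}, and Lasserre's hierarchy~\cite{Lasserre2001} refines the copositive hierarchy for the stability number~\cite{GL2007}.
For other symmetric cones, earlier work concerns the cones themselves.
For example, the NN-type cone is strictly included in the ZVP-type cone for the products treated in \cite{NN}, and Nishijima~\cite{Nishijima2026} established non-exactness results for the NN-type hierarchy in rank at least five.
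We are not aware of a result that identifies any of the three relaxations of a rank-constrained problem.

In the present work, we answer the question for rank-one SDP with fixed trace, that is, for quadratic optimization over a sphere under arbitrary quadratic equations.
Write $\Las_d$ for Lasserre's relaxation of order $d$, which uses moments of degree up to $2d$.
Level $r$ of the NN-type hierarchy equals $\Las_{2r+4}$ (Theorem~\ref{thm:NN}).
Thus, the NN-type GDNN cone already encodes moments of degree eight.
Each even level $r\ge2$ of the ZVP-type hierarchy equals $\Las_{r+2}$ (Theorem~\ref{thm:ZVP}).
The BD-type relaxation is described by a single positive linear map, with no semidefinite constraint on the lifted matrix (Theorem~\ref{thm:BD}).

For max-cut, we identify every level; see Table~\ref{tab}.
The three GDNN cones, which look similar in the experiments, turn out to be very different.
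The ZVP-type bound is just the total edge weight (Theorem~\ref{thm:ZVPcut}).
The BD-type bound lies between the Anjos--Wolkowicz bound~\cite{AW2002} and the Goemans--Williamson bound~\cite{GW1995} with triangle inequalities (Corollary~\ref{cor:sandwich}).
Both of these are SDP problems of polynomial size, yet the BD-type bound is NP-hard to compute (Theorem~\ref{thm:hard}).

\begin{table}[t]
\centering
\caption{Relaxations of the max-cut problem. The last column gives the values of $n$ for which the bound is exact on all weighted graphs with $n$ vertices.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Relaxation & Feasible set & Exactness\\
\hline
ZVP, level $0$ or $1$ & $X_{ii}=1$, $|X_{ij}|\le1$ & $n\le2$\\
BD & Theorem~\ref{thm:BDcut} & $n\le4$\\
ZVP, level $r\ge2$ & $\Las_{2\lfloor r/2\rfloor+2}$ & $n\le4\lfloor r/2\rfloor+4$\\
NN, level $r\ge0$ & $\Las_{2r+4}$ & $n\le4r+8$\\
\hline
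\end{tabular}
\end{table}

Section~\ref{sec:pre} defines the cones and the relaxations.
Section~\ref{sec:general} treats general rank-one problems, and Section~\ref{sec:cut} treats max-cut.
Section~\ref{sec:hard} proves the hardness result.
Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n\ge2$ with the trace inner product, and let $\mathbb{S}_+^n$ be the positive semidefinite cone.
We write $\|\cdot\|$ for the Euclidean norm, $\bm{e}_i$ for the $i$th unit vector, and $\bm{E}_{ij}$ for $(\bm{e}_i\bm{e}_j^\top+\bm{e}_j\bm{e}_i^\top)/2$.
A \emph{form} is a homogeneous polynomial, and $H^k(\mathbb{V})$ is the space of forms of degree $k$ on a Euclidean space $\mathbb{V}$.
We abbreviate ``sum of squares'' as SOS.
All functionals are linear and act on matrices of polynomials entrywise.
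A symmetric matrix $\bm{Y}$ of order $\dim\mathbb{V}$ is identified with the functional $Y\colon\bm{z}^\top\bm{A}\bm{z}\mapsto\langle\bm{A},\bm{Y}\rangle$ on $H^2(\mathbb{V})$.

Let $L$ be a functional on $H^{2d}(\mathbb{V})$ that is nonnegative on squares.
A form $f$ of degree $k\le d$ is \emph{null} for $L$ if $L(fh)=0$ for all $h\in H^{2d-k}(\mathbb{V})$.
We write $f\equiv g$ if $f-g$ lies in the ideal generated by the null forms.
Congruent forms of degree $2d$ have the same value under $L$.
We use three standard facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item With $L$ as above, a form $f$ of degree $k\le d$ is null if $L(\|\bm{z}\|^{2(d-k)}f^2)\le0$.
\item The substitution $\bm{X}=\bm{x}\bm{x}^\top$ maps $H^k(\mathbb{S}^n)$ onto $H^{2k}(\mathbb{R}^n)$. Its kernel lies in the ideal generated by the $2\times2$ minors of $\bm{X}$.
\item Let $\iota$ be a linear map between finite-dimensional spaces whose range meets the interior of a convex cone $\mathcal{P}$. Every functional that is nonnegative on $\iota^{-1}(\mathcal{P})$ equals $L\circ\iota$ for some functional $L$ that is nonnegative on $\mathcal{P}$.
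\end{enumerate}
\end{lemma}

\begin{proof}
The form $\|\bm{z}\|^{2(d-k)}$ is a positive combination of the squares of all monomials $h$ of degree $d-k$.
Hence $L((hf)^2)=0$ for each of them, and (i) follows from the Cauchy--Schwarz inequality.
Two monomials in $\bm{X}$ with the same image differ by a sequence of exchanges $X_{ij}X_{kl}\to X_{il}X_{kj}$, which gives (ii).
For (iii), see \cite[Corollary~16.3.2]{Rockafellar1970}.
\end{proof}

When applying (iii), we use that $\|\bm{z}\|^{2d}$ is an interior point of the cone of SOS forms, as it has a positive definite Gram matrix.

\subsection{Generalized doubly nonnegative cones}
Throughout the paper,
\[
\mathbb{E}\coloneqq\mathbb{R}\times(\mathbb{S}^n)^3,\qquad \mathbb{K}\coloneqq\mathbb{R}_+\times(\mathbb{S}_+^n)^3.
\]
For $\bm{z}=(t,\bm{X},\bm{P},\bm{W})\in\mathbb{E}$, let $\tr\bm{z}\coloneqq t+\tr\bm{X}+\tr\bm{P}+\tr\bm{W}$.
For $\bm{\zeta}=(s,\bm{S},\bm{Q},\bm{R})\in\mathbb{E}$, let $\bm{\zeta}\circ\bm{\zeta}\coloneqq(s^2,\bm{S}^2,\bm{Q}^2,\bm{R}^2)$.

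We call $t$ and the principal minors of $\bm{X}$, $\bm{P}$, and $\bm{W}$ the \emph{generators}.
Let $\mathcal{P}_k\subseteq H^k(\mathbb{E})$ consist of the sums of terms $\psi^2\phi_1\cdots\phi_j$ of degree $k$, where $j\ge0$, $\psi$ is a form, and $\phi_1,\dots,\phi_j$ are generators.
Including $\tr\bm{z}$ among the generators, as in \cite{NN}, does not change $\mathcal{P}_k$.
For an integer $r\ge0$, the two hierarchies are
\begin{align*}
\KZ{r}&\coloneqq\{q\in H^2(\mathbb{E})\mid(\tr\bm{z})^rq(\bm{z})\in\mathcal{P}_{r+2}\},\\
\KN{r}&\coloneqq\{q\in H^2(\mathbb{E})\mid\|\bm{\zeta}\|^{2r}q(\bm{\zeta}\circ\bm{\zeta})\text{ is SOS}\}.
\end{align*}
Both increase with $r$.
The ZVP- and NN-type GDNN cones are the dual cones $\KZ{0}^*$ and $\KN{0}^*$.
The BD-type GDNN cone consists of the functionals $Y$ that are nonnegative on squares and satisfy $Y(fg)\ge0$ for all linear forms $f,g$ that are nonnegative on $\mathbb{K}$.

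\subsection{Rank-one semidefinite program and its relaxations}
We consider the problem
\begin{equation}\label{eq:problem}
\max\{\langle\bm{C},\bm{X}\rangle\mid\langle\bm{A}_k,\bm{X}\rangle=b_k\ (k=1,\dots,m),\ \bm{X}\in\mathbb{S}_+^n,\ \rank\bm{X}\le1\}.
\end{equation}
We assume that the trace is fixed: for some $\nu>0$, the pair $(\bm{I},\nu)$ is a linear combination of the pairs $(\bm{A}_k,b_k)$.
For max-cut, the equations are $X_{ii}=1$, and $\nu=n$.

A matrix $\bm{X}\in\mathbb{S}_+^n$ has rank at most one if and only if $\langle\bm{X},\bm{W}\rangle=0$ for some $\bm{W}$ of trace $n-1$ with $\bm{W},\bm{I}-\bm{W}\in\mathbb{S}_+^n$.
The GCPP reformulation~\cite{BMP2016} is based on this fact.
Consider the linear forms
\begin{equation}\label{eq:forms}
\langle\bm{A}_k,\bm{X}\rangle-b_kt,\qquad(\bm{P}+\bm{W}-t\bm{I})_{ij}\ \ (i\le j),\qquad\tr\bm{W}-(n-1)t.
\end{equation}
Their span $\mathcal{L}$ contains $\tr\bm{X}-\nu t$, $\tr\bm{P}-t$, and $\tr\bm{z}-\kappa t$, where $\kappa\coloneqq1+\nu+n$.
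We call a functional $Y$ on $H^2(\mathbb{E})$ \emph{admissible} if
\begin{equation}\label{eq:adm}
Y(t^2)=1,\qquad Y(\langle\bm{X},\bm{W}\rangle)=0,\qquad Y(t\ell)=Y(\ell^2)=0\ \text{ for all $\ell$ in \eqref{eq:forms}}.
\end{equation}
The reformulation maximizes $\langle\bm{C},Y(t\bm{X})\rangle$ over the admissible $Y$ that are completely positive over $\mathbb{K}$.\footnote{The equations are not written out in \cite{NN}. For max-cut, \eqref{eq:adm} consists of $n^2+3n+4$ equations over the cone $\mathbb{K}$, in agreement with \cite[Section~5.2]{NN}.}

\begin{definition}
The sets $\FZ{r}$, $\FN{r}$, and $\FB$ consist of the matrices $\Xh=Y(t\bm{X})\in\mathbb{S}^n$, where $Y$ is admissible and belongs to $\KZ{r}^*$, $\KN{r}^*$, and the BD-type GDNN cone, respectively.
\end{definition}

These sets are convex, and each relaxation maximizes $\langle\bm{C},\Xh\rangle$ over the corresponding set.
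In all three cases, $Y$ is nonnegative on squares, so every $\ell\in\mathcal{L}$ is null for $Y$.

A \emph{Lasserre functional of order $d$} is a functional $\lambda$ on the polynomials in $\bm{x}\in\mathbb{R}^n$ of degree at most $2d$ such that
\[
\lambda(1)=1,\qquad\lambda(\psi^2)\ge0,\qquad\lambda\bigl(h\cdot(\bm{x}^\top\bm{A}_k\bm{x}-b_k)\bigr)=0
\]
for all $k$ and all $\psi,h$ with $\deg\psi\le d$ and $\deg h\le2d-2$.
We define $\Las_d$ as the set of the matrices $\lambda(\bm{x}\bm{x}^\top)$.
In particular, $\Las_1$ is obtained by dropping the rank constraint from \eqref{eq:problem}.

\section{Analysis of the Three Relaxations}\label{sec:general}
We first prepare three lemmas that are common to the two hierarchies.
Let
\[
\bm{z}(\bm{x})\coloneqq(1,\ \bm{x}\bm{x}^\top,\ \bm{x}\bm{x}^\top/\nu,\ \bm{I}-\bm{x}\bm{x}^\top/\nu),\qquad\rho\coloneqq\|\bm{x}\|^2/\nu.
\]
By \emph{the sphere}, we mean the set $\{\bm{x}\mid\rho=1\}$.

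\begin{lemma}\label{lem:down}
Let $\lambda$ be a Lasserre functional of order $d\ge2$.
Then $Y_\lambda(q)\coloneqq\lambda(q(\bm{z}(\bm{x})))$ is admissible, and $Y_\lambda(t\bm{X})=\lambda(\bm{x}\bm{x}^\top)$.
Moreover, $Y_\lambda(q)\ge0$ if $q(\bm{z}(\bm{x}))$ agrees on the sphere with an SOS of polynomials of degree at most $d$.
\end{lemma}

\begin{proof}
The polynomial $\rho-1$ and the polynomials $\ell(\bm{z}(\bm{x}))$ with $\ell\in\mathcal{L}$ are linear combinations of the $\bm{x}^\top\bm{A}_k\bm{x}-b_k$.
In addition, $\langle\bm{X},\bm{W}\rangle$ equals $\nu\rho(1-\rho)$ at $\bm{z}(\bm{x})$.
This proves the first assertion.
A polynomial of degree at most $2d$ that vanishes on the sphere is divisible by $\rho-1$ and is therefore annihilated by $\lambda$, which proves the second.
\end{proof}

\begin{lemma}\label{lem:up}
Let $Y$ be admissible, let $d\ge2$, and let $\lambda$ be a functional on $H^{2d}(\mathbb{R}^n)$ that is nonnegative on squares.
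Suppose that
\begin{equation}\label{eq:up}
Y(q)=\lambda\bigl(\rho^{d-2}q(\rho,\bm{x}\bm{x}^\top)\bigr)\quad\text{for all quadratic forms $q$ in $(t,\bm{X})$}.
\end{equation}
Then $Y(t\bm{X})\in\Las_d$.
\end{lemma}

\begin{proof}
Put $\lambda'(f)\coloneqq\lambda(\rho^{d-j}f)$ for forms $f$ of degree $2j\le2d$, and let $\lambda'$ vanish on forms of odd degree.
By \eqref{eq:up}, $\lambda'(1)=1$ and $\lambda'(\bm{x}\bm{x}^\top)=Y(t\bm{X})$.
Taking $q=(\langle\bm{A}_k,\bm{X}\rangle-b_kt)^2$ and using Lemma~\ref{lem:basic}(i), we see that $\bm{x}^\top\bm{A}_k\bm{x}-b_k\rho$ is null for $\lambda$.
Hence $\lambda'$ satisfies the equations of a Lasserre functional.
Finally, let $\psi$ have homogeneous components $\psi_0,\dots,\psi_d$.
Then
\[
\lambda'(\psi^2)=\lambda\Bigl(\bigl(\textstyle\sum_j\rho^j\psi_{d-2j}\bigr)^2+\rho\bigl(\sum_j\rho^j\psi_{d-1-2j}\bigr)^2\Bigr)\ge0.\qedhere
\]
\end{proof}

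\begin{lemma}\label{lem:minor}
Let $Y$ be an admissible element of $\KZ{r}^*$ or $\KN{r}^*$.
Then $Y(X_{ii}X_{jj}-X_{ij}^2)=0$ for all $i\ne j$.
\end{lemma}

\begin{proof}
The $2\times2$ principal minors of $\bm{X}$ and $\bm{P}$ belong to $\KZ{0}$ by definition.
They belong to $\KN{0}$ by the Cauchy--Binet formula
\begin{equation}\label{eq:CB}
\det(\bm{S}^2)_{\mathcal{I},\mathcal{I}}=\sum_{|\mathcal{J}|=2}(\det\bm{S}_{\mathcal{I},\mathcal{J}})^2\qquad(|\mathcal{I}|=2).
\end{equation}
Modulo the ideal generated by $\mathcal{L}$, we have $\langle\bm{X},\bm{W}\rangle=\nu t^2-\langle\bm{X},\bm{P}\rangle$, and hence
\[
2\nu\langle\bm{X},\bm{W}\rangle\equiv\|\bm{X}-\nu\bm{P}\|^2+\bigl[(\tr\bm{X})^2-\|\bm{X}\|^2\bigr]+\nu^2\bigl[(\tr\bm{P})^2-\|\bm{P}\|^2\bigr].
\]
Each bracket is twice the sum of the $2\times2$ principal minors of the matrix concerned.
Since $Y$ vanishes on the left-hand side and is nonnegative on every square and every such minor, it vanishes on each of these minors.
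\end{proof}

\subsection{NN-type relaxation}
The NN-type cone is defined by moments of degree four in a square root $\bm{S}$ of $\bm{X}$.
The constraints force $\bm{S}$ itself to behave as a matrix of rank one, and this doubles the degree.

\begin{theorem}\label{thm:NN}
For every $r\ge0$, we have $\FN{r}=\Las_{2r+4}$.
\end{theorem}

\begin{proof}
Let $\bm{\zeta}(\bm{x})\coloneqq(1,\bm{x}\bm{x}^\top/\sqrt{\nu},\bm{x}\bm{x}^\top/\nu,\bm{I}-\bm{x}\bm{x}^\top/\nu)$.
On the sphere, $\bm{\zeta}(\bm{x})\circ\bm{\zeta}(\bm{x})=\bm{z}(\bm{x})$ and $\|\bm{\zeta}(\bm{x})\|^2=\kappa$.
Thus, for $q\in\KN{r}$, the polynomial $\kappa^rq(\bm{z}(\bm{x}))$ agrees there with an SOS of polynomials of degree at most $2(r+2)$.
Lemma~\ref{lem:down} gives $\Las_{2r+4}\subseteq\FN{r}$.

Conversely, let $Y\in\KN{r}^*$ be admissible.
The map $\iota(q)\coloneqq\|\bm{\zeta}\|^{2r}q(\bm{\zeta}\circ\bm{\zeta})$ sends $(\tr\bm{z})^2$ to $\|\bm{\zeta}\|^{2r+4}$.
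By Lemma~\ref{lem:basic}(iii), $Y=L\circ\iota$ for a functional $L$ on $H^{2r+4}(\mathbb{E})$ that is nonnegative on squares.
By Lemma~\ref{lem:basic}(i), $\ell(\bm{\zeta}\circ\bm{\zeta})$ is null for $L$ whenever $\ell\in\mathcal{L}$.
In particular,
\begin{equation}\label{eq:NNcong}
s^2\equiv\tr(\bm{S}^2)/\nu,\qquad\|\bm{\zeta}\|^2\equiv\kappa s^2.
\end{equation}
Lemma~\ref{lem:minor} and \eqref{eq:CB} show in the same way that all $2\times2$ minors of $\bm{S}$ are null.
By Lemma~\ref{lem:basic}(ii), the formula
\[
\lambda\bigl(f(\bm{x}\bm{x}^\top/\sqrt{\nu})\bigr)\coloneqq\kappa^rL(f(\bm{S}))\qquad(f\in H^{2r+4}(\mathbb{S}^n))
\]
defines a functional on $H^{4r+8}(\mathbb{R}^n)$ that is nonnegative on squares.
This substitution sends $\bm{S}^2$ to $\rho\bm{x}\bm{x}^\top$ and $\tr(\bm{S}^2)/\nu$ to $\rho^2$.
For a quadratic form $q$ in $(t,\bm{X})$, it follows from \eqref{eq:NNcong} that
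\[
Y(q)=\lambda\bigl(\rho^{2r}q(\rho^2,\rho\bm{x}\bm{x}^\top)\bigr)=\lambda\bigl(\rho^{2r+2}q(\rho,\bm{x}\bm{x}^\top)\bigr).
\]
Lemma~\ref{lem:up} with $d=2r+4$ completes the proof.
\end{proof}

\subsection{ZVP-type relaxation}
\begin{theorem}\label{thm:ZVP}
For every $r\ge0$, we have $\Las_{r+2}\subseteq\FZ{r}$.
Equality holds if $r$ is even and $r\ge2$.
\end{theorem}

\begin{proof}
Evaluate the generators at $\bm{z}(\bm{x})$ with $\bm{x}$ on the sphere.
Each takes one of the values $1$, $0$, $x_i^2$, $x_i^2/\nu$, and $\det\bm{W}_{\mathcal{I},\mathcal{I}}=\sum_{i\notin\mathcal{I}}x_i^2/\nu$, all of which are SOS of polynomials of degree at most one.
Hence every element of $\mathcal{P}_{r+2}$ becomes an SOS of polynomials of degree at most $r+2$.
Since $\tr\bm{z}(\bm{x})=\kappa$ on the sphere, Lemma~\ref{lem:down} gives the inclusion.

Now let $r\ge2$ be even, and let $Y\in\KZ{r}^*$ be admissible.
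Put $m_{ij}\coloneqq X_{ii}X_{jj}-X_{ij}^2$ for $i\ne j$.
The form $(\tr\bm{z})^2-\|\bm{z}\|^2$ is twice the sum of the $2\times2$ principal minors of the block diagonal matrix $\Diag(t,\bm{X},\bm{P},\bm{W})$.
Each of these is a generator or a product of two generators.
As $\mathcal{P}_k\mathcal{P}_l\subseteq\mathcal{P}_{k+l}$, we obtain
\begin{equation}\label{eq:order}
(\tr\bm{z})^{2k}-\|\bm{z}\|^{2k}\in\mathcal{P}_{2k},\qquad(\tr\bm{z})^2-2m_{ij}\in\mathcal{P}_2.
\end{equation}
In particular, $(\tr\bm{z})^{r+2}$ is an interior point of $\mathcal{P}_{r+2}$.
By Lemma~\ref{lem:basic}(iii), $Y(q)=L((\tr\bm{z})^rq)$ for a functional $L$ that is nonnegative on $\mathcal{P}_{r+2}$.
By \eqref{eq:order} and Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:test}
\text{a form $f$ of degree $k\le2$ is null for $L$ if }L\bigl((\tr\bm{z})^{r+2-2k}f^2\bigr)\le0.
\end{equation}
Thus, every $\ell\in\mathcal{L}$ is null for $L$.

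We apply \eqref{eq:test} to the three kinds of $2\times2$ minors of $\bm{X}$.
Let $i,j,k,l$ denote distinct indices.
First, \eqref{eq:order} and Lemma~\ref{lem:minor} give
\[
2L\bigl((\tr\bm{z})^{r-2}m_{ij}^2\bigr)\le L\bigl((\tr\bm{z})^rm_{ij}\bigr)=0,
\]
so $m_{ij}$ is null.
Second, the identity
\[
(X_{ii}X_{jk}-X_{ij}X_{ik})^2=m_{ij}m_{ik}-X_{ii}\det\bm{X}_{\{i,j,k\},\{i,j,k\}}
\]
shows that $X_{ii}X_{jk}-X_{ij}X_{ik}$ is null, because the subtracted term belongs to $\mathcal{P}_4$.
Third, the minors already treated give
\begin{align*}
(X_{ik}X_{jl}-X_{il}X_{jk})^2&\equiv2X_{ii}X_{jj}X_{kk}X_{ll}-2(X_{ik}X_{jk})(X_{il}X_{jl})\\
&\equiv2X_{kk}X_{ll}m_{ij}\equiv0,
\end{align*}
so the remaining minors are null as well.

By Lemma~\ref{lem:basic}(ii), $\lambda(f(\bm{x}\bm{x}^\top))\coloneqq\kappa^rL(f(\bm{X}))$ defines a functional on $H^{2r+4}(\mathbb{R}^n)$ that is nonnegative on squares.
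Since $\tr\bm{z}\equiv\kappa t$ and $t\equiv(\tr\bm{X})/\nu$, it satisfies \eqref{eq:up} with $d=r+2$.
\end{proof}

\begin{corollary}
For every $r\ge0$, we have $\FN{r}=\FZ{2r+2}$.
\end{corollary}

\subsection{BD-type relaxation}
We show that only the block of $Y$ that pairs $\bm{X}$ with $\bm{P}$ matters.
The other blocks can always be filled in.
To do so, we borrow from operator theory the device of conjugating by the fourth root of a density matrix, which underlies the dual map of Petz~\cite{Petz1984}.

\begin{theorem}\label{thm:BD}
A matrix $\Xh$ belongs to $\FB$ if and only if there exists a bilinear form $T$ on $\mathbb{S}^n$, not necessarily symmetric, such that
\begin{enumerate}[(a)]
\item $T(\bm{U},\bm{V})\ge0$ for all $\bm{U},\bm{V}\in\mathbb{S}_+^n$,
\item $T(\bm{A}_k,\cdot)=(b_k/\nu)T(\bm{I},\cdot)$ for all $k$,
\item $T(\bm{I},\bm{I})=\sum_{i,j=1}^nT(\bm{E}_{ij},\bm{E}_{ij})=\nu^2$,
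\item $T(\cdot,\bm{I})=\nu\langle\cdot,\Xh\rangle$.
\end{enumerate}
In particular, $\Las_2\subseteq\FB\subseteq\Las_1$.
\end{theorem}

\begin{proof}
If $Y$ is admissible and lies in the BD-type cone, then $T(\bm{U},\bm{V})\coloneqq\nu Y(\langle\bm{U},\bm{X}\rangle\langle\bm{V},\bm{P}\rangle)$ satisfies (a).
It satisfies (b)--(d) because $\mathcal{L}$ consists of null forms and $\langle\bm{X},\bm{P}\rangle\equiv\nu t^2-\langle\bm{X},\bm{W}\rangle$.

Conversely, given $T$, define $\Phi\colon\mathbb{S}^n\to\mathbb{S}^n$ by $\nu\langle\Phi(\bm{U}),\bm{V}\rangle=T(\bm{U},\bm{V})$.
By (a), $\Phi$ maps $\mathbb{S}_+^n$ into itself.
Let $\bm{D}\coloneqq(\Phi(\bm{I})/\nu)^{1/4}$, and let $\bm{D}^+$ be its pseudoinverse.
Since $\|\bm{U}\|\Phi(\bm{I})\pm\Phi(\bm{U})\in\mathbb{S}_+^n$, the range of $\Phi(\bm{U})$ is included in that of $\bm{D}$.
Define a linear map $\Gamma\colon H^1(\mathbb{E})\to\mathbb{S}^n$ by
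\begin{align*}
\Gamma(t)&\coloneqq\bm{D}^2,&\Gamma(\langle\bm{U},\bm{X}\rangle)&\coloneqq\bm{D}^+\Phi(\bm{U})\bm{D}^+,\\
\Gamma(\langle\bm{V},\bm{P}\rangle)&\coloneqq\bm{D}\bm{V}\bm{D},&\Gamma(\langle\bm{V},\bm{W}\rangle)&\coloneqq\bm{D}\bigl((\tr\bm{V})\bm{I}-\bm{V}\bigr)\bm{D},
\end{align*}
and put $Y(fg)\coloneqq\langle\Gamma(f),\Gamma(g)\rangle$.
The map $\Gamma$ sends every linear form that is nonnegative on $\mathbb{K}$ into $\mathbb{S}_+^n$.
Hence $Y$ belongs to the BD-type cone.

By (b) and the definition, $\Gamma$ annihilates the forms \eqref{eq:forms}.
By (c), $Y(t^2)=\tr\bm{D}^4=1$.
Moreover, $Y(\langle\bm{U},\bm{X}\rangle\langle\bm{V},\bm{P}\rangle)=T(\bm{U},\bm{V})/\nu$.
Thus, (c) gives $Y(\langle\bm{X},\bm{P}\rangle)=\nu$, that is, $Y(\langle\bm{X},\bm{W}\rangle)=0$, and (d) gives $Y(t\bm{X})=\Xh$.

For the last assertion, a Lasserre functional $\lambda$ of order $2$ yields the form $T(\bm{U},\bm{V})=\lambda((\bm{x}^\top\bm{U}\bm{x})(\bm{x}^\top\bm{V}\bm{x}))$.
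Conditions (a)--(d) imply $\Xh\in\mathbb{S}_+^n$ and $\langle\bm{A}_k,\Xh\rangle=b_k$.
\end{proof}

\section{Max-Cut Problem}\label{sec:cut}
From now on, the equations in \eqref{eq:problem} are $X_{ii}=1$ for $i=1,\dots,n$.
For a graph $G$ on $n$ vertices with nonnegative edge weights $w_{ij}$, the \emph{bound} given by a relaxation is the supremum of $\sum_{ij\in E(G)}w_{ij}(1-\widehat{X}_{ij})/2$ over its feasible set.
The bound is \emph{exact} if it equals the maximum weight of a cut.
We use the following known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}[(i)]
\item {\rm(Fawzi, Saunderson, and Parrilo~\cite{FSP2016})} If $n\le2d$, then $\Las_d$ is the convex hull of $\{\bm{x}\bm{x}^\top\mid\bm{x}\in\{\pm1\}^n\}$.
\item {\rm(Laurent~\cite{Laurent2003})} If $n=2d+1$, then the bound given by $\Las_d$ for $K_n$ with unit weights is $n^2/4$, whereas the maximum cut has weight $(n^2-1)/4$.
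\end{enumerate}
\end{theorem}

\subsection{ZVP- and NN-type bounds}
\begin{theorem}\label{thm:ZVPcut}
We have
\[
\FZ{0}=\FZ{1}=\{\Xh\in\mathbb{S}^n\mid\widehat{X}_{ii}=1,\ |\widehat{X}_{ij}|\le1\text{ for all }i,j\}.
\]
In particular, these two levels give the bound $\sum_{ij\in E(G)}w_{ij}$.
For $r\ge2$, we have $\FZ{r}=\Las_{2\lfloor r/2\rfloor+2}$.
\end{theorem}

\begin{proof}
Let $Y\in\KZ{0}^*$ be admissible.
Since $X_{ii}\equiv t$, we have $Y(tX_{ii})=1$, and Lemma~\ref{lem:minor} gives $Y(X_{ij}^2)=1$.
Hence $|Y(tX_{ij})|\le1$.

By convexity and $\FZ{1}\subseteq\FZ{0}$, the first assertion follows once we show that $\FZ{1}$ contains every symmetric $\pm1$ matrix $\bm{B}$ with unit diagonal.
Evaluation at $\bm{z}_0\coloneqq(1,\bm{B},\bm{B}/n,\bm{I}-\bm{B}/n)$ is admissible because $\langle\bm{B},\bm{I}-\bm{B}/n\rangle=0$.
All generators of degree at most two are nonnegative at $\bm{z}_0$; those of degree two equal $0$ or $1-2/n$.
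For a cubic form $f$, let $c(f)$ be the sum of its coefficients at the monomials $Z_{ij}Z_{jk}Z_{ik}$ with $i<j<k$ and $\bm{Z}\in\{\bm{X},\bm{P},\bm{W}\}$.
Then $c$ equals $2$ on each generator of degree three and vanishes on all multiples of linear generators.
Every term in the definition of $\mathcal{P}_3$ is a nonnegative multiple of a generator of degree three or contains a linear generator.
Hence $f\mapsto f(\bm{z}_0)+\theta c(f)$ is nonnegative on $\mathcal{P}_3$ for large $\theta$.
Applying it to $(\tr\bm{z})q$ gives $\kappa q(\bm{z}_0)\ge0$ for all $q\in\KZ{1}$, as required.

For even $r\ge2$, the last assertion is Theorem~\ref{thm:ZVP}.
Let $r\ge3$ be odd.
Then $\FZ{r}\subseteq\FZ{r-1}=\Las_{r+1}$.
On $\{\pm1\}^n$, every generator evaluated at $\bm{z}(\bm{x})$ is a nonnegative constant, and every $\psi$ in the definition of $\mathcal{P}_{r+2}$ has degree at most $(r+1)/2$.
Thus, for $q\in\KZ{r}$, the polynomial $q(\bm{z}(\bm{x}))$ agrees on $\{\pm1\}^n$ with an SOS of polynomials of degree at most $r+1$.
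A Lasserre functional $\lambda$ of order $r+1$ annihilates the difference, since reduction modulo the $x_i^2-1$ does not raise degrees.
Therefore, $Y_\lambda\in\KZ{r}^*$.
\end{proof}

Combining Theorems~\ref{thm:NN}, \ref{thm:known}, and \ref{thm:ZVPcut}, and adding isolated vertices to $K_{2d+1}$ when necessary, we obtain the following thresholds.

\begin{corollary}\label{cor:threshold}
Level $r$ of the NN-type hierarchy is exact on all weighted graphs with $n$ vertices if and only if $n\le4r+8$.
Level $r\ge2$ of the ZVP-type hierarchy has this property if and only if $n\le4\lfloor r/2\rfloor+4$.
\end{corollary}

\begin{remark}
The NN-type GDNN cone first fails on nine vertices: it gives $81/4$ instead of $20$ for $K_9$.
Its moment matrix has order $1081$ for $n=5$, where memory ran out in \cite{NN}, and order $13861$ for $n=10$.
By Theorem~\ref{thm:NN}, the same bound is obtained from the moment matrix indexed by the subsets of size $0$, $2$, or $4$, whose orders are $16$ and $256$.
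The odd subsets can be omitted by the argument of Lemma~\ref{lem:up}.
\end{remark}

\subsection{BD-type bound}
Let $\mathcal{Q}$ be the space of functions on $\{\pm1\}^n$ with basis $1$ and $x_ix_j$ $(i<j)$.
The product $uv$ of two linear forms in $\bm{x}$ is regarded as an element of $\mathcal{Q}$.
If $u$ has coefficient vector $\bm{u}$, we write $\Xh[u]\coloneqq\bm{u}^\top\Xh\bm{u}$.

\begin{definition}
Let $\Xh\in\mathbb{S}^n$ have unit diagonal.
A \emph{lifting} of $\Xh$ is a symmetric bilinear form $M$ on $\mathcal{Q}$ such that $M(x_ix_j,x_jx_k)=\widehat{X}_{ik}$ for all $i,j,k$, not necessarily distinct.
It is \emph{product-nonnegative} if $M(uv,uv)\ge0$ for all linear forms $u$ and $v$.
\end{definition}

Let $\FA$ be the set of matrices that have a positive semidefinite lifting.
This is the stronger of the two relaxations of Anjos and Wolkowicz~\cite{AW2002}; see also \cite{Laurent2004}.
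Clearly, $\Las_2\subseteq\FA$.

In the next proof, a single tight trace inequality forces all the equations of a lifting.
Bandeira and Kunisky~\cite[Theorem~2.15]{BK2018} used this mechanism to describe $\Las_2$ by positive semidefinite block matrices.
Here we have only the nonnegativity of a biquadratic form.

\begin{theorem}\label{thm:BDcut}
The set $\FB$ consists of the matrices with unit diagonal that have a product-nonnegative lifting.
\end{theorem}

\begin{proof}
For a bilinear form $T$ on $\mathbb{S}^n$, write $T_{ij,kl}\coloneqq T(\bm{E}_{ij},\bm{E}_{kl})$ and $F(\bm{u},\bm{v})\coloneqq T(\bm{u}\bm{u}^\top,\bm{v}\bm{v}^\top)$.
Condition (a) of Theorem~\ref{thm:BD} says that $F\ge0$.

Given a product-nonnegative lifting $M$, set
\[
T_{ij,kl}\coloneqq\tfrac12\bigl(M(x_ix_k,x_jx_l)+M(x_ix_l,x_jx_k)\bigr).
\]
Then $F(\bm{u},\bm{v})=M(uv,uv)$, $T_{ii,kl}=T_{kl,ii}=\widehat{X}_{kl}$, and $T_{ij,ij}=1$.
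Hence (a)--(d) hold.

Conversely, let $T$ satisfy (a)--(d).
By (b), $Z_{kl}\coloneqq T_{ii,kl}$ does not depend on $i$, and $\tr\bm{Z}=n$ by (c).
For all $i$ and $j$,
\[
\sum_{\sigma=\pm1}F(\bm{e}_i+\sigma\bm{e}_j,\bm{e}_i-\sigma\bm{e}_j)=4Z_{ii}+4Z_{jj}-8T_{ij,ij}.
\]
By (c), the right-hand sides sum to zero.
Therefore, the nonnegative polynomial $F$ vanishes at all these points, and so does its gradient.
Differentiating in the direction $\bm{e}_k$ with respect to $\bm{v}$ and to $\bm{u}$, we get
\begin{align*}
T(\bm{E}_{ii}+\bm{E}_{jj}+2\sigma\bm{E}_{ij},\ \bm{E}_{ik}-\sigma\bm{E}_{jk})&=0,\\
T(\bm{E}_{ik}+\sigma\bm{E}_{jk},\ \bm{E}_{ii}+\bm{E}_{jj}-2\sigma\bm{E}_{ij})&=0.
\end{align*}
Summing the first equation over $\sigma$ gives $T_{ij,jk}=Z_{ik}$.
In particular, $Z_{ii}=T_{ij,ij}=Z_{jj}$, so $\bm{Z}$ has unit diagonal.
Summing the second gives $T_{ik,jj}=2T_{kj,ji}-T_{ki,ii}=Z_{ik}$.
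Now (d) yields $\bm{Z}=\Xh$.

These equations and (a) are preserved if $T$ is replaced by its symmetric part.
After this replacement, set
\[
M(x_ix_j,x_kx_l)\coloneqq T_{ik,jl}+T_{il,jk}-T_{ij,kl}.
\]
The right-hand side is invariant under $i\leftrightarrow j$ and under $(i,j)\leftrightarrow(k,l)$, and it equals $\widehat{X}_{kl}$ whenever $i=j$.
Thus, $M$ is a well-defined symmetric bilinear form on $\mathcal{Q}$.
Finally, $M(x_ix_j,x_jx_k)=T_{ik,jj}=\widehat{X}_{ik}$ and $M(uv,uv)=F(\bm{u},\bm{v})\ge0$.
\end{proof}

Let $\mathcal{F}_\triangle$ be the set of $\Xh\in\Las_1$ that satisfy the triangle inequalities
\[
1+\sigma\widehat{X}_{ij}+\tau\widehat{X}_{ik}+\sigma\tau\widehat{X}_{jk}\ge0\qquad(\sigma,\tau\in\{\pm1\}).
\]

\begin{corollary}\label{cor:sandwich}
We have $\FA\subseteq\FB\subseteq\mathcal{F}_\triangle$.
\end{corollary}

\begin{proof}
Only the triangle inequalities remain to be checked.
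For $f=(x_i+\sigma x_j)(x_i+\tau x_k)$, the value $M(f,f)$ is four times their left-hand side.
\end{proof}

A graph $G$ is \emph{weakly bipartite} if the polytope of all $\bm{y}\in[0,1]^{E(G)}$ with $\sum_{e\in C}y_e\le|C|-1$ for every odd cycle $C$ is integral.
By Guenin's theorem~\cite{Guenin2001}, every other graph has an odd $K_5$ minor.
That is, it contains five disjoint trees and ten edges joining them pairwise, together with signs $\sigma_v$ on the vertices of the trees that differ along every tree edge and agree along the ten joining edges.

\begin{corollary}\label{cor:wb}
The BD-type bound is exact for all nonnegative weights on $G$ if and only if $G$ is weakly bipartite.
\end{corollary}

\begin{proof}
The triangle inequalities say that $1-\sigma\tau\widehat{X}_{ij}$ is a semimetric on the signed variables $\sigma x_i,\tau x_j$.
An odd cycle $C$ gives a walk with alternating signs from some $x_i$ to $-x_i$, so $\sum_{jk\in C}(1+\widehat{X}_{jk})\ge2$.
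Thus, the vector $y_{jk}=(1-\widehat{X}_{jk})/2$ lies in the above polytope.
The integral points of this polytope are bipartite subgraphs, which proves the ``if'' part.

Otherwise, take an odd $K_5$ minor with $k$ tree edges.
Give weight $10$ to the tree edges, $1$ to the joining edges, and $0$ to the rest.
The maximum cut has weight $10k+6$.
Take an optimal Lasserre functional of order $2$ for $K_5$ in variables $x'_1,\dots,x'_5$.
Substitute $x_v=\sigma_vx'_i$ for the vertices $v$ of the $i$th tree, and $x_v=x'_1$ for the remaining vertices.
This gives a point of $\Las_2\subseteq\FB$ with value $10k+25/4$.
\end{proof}

These results account for the pattern in \cite[Table~2]{NN}.
The BD-type bound is exact on every graph with at most five vertices other than $K_5$, and the NN-type bound is exact on all of them.
For positive weights, the ZVP-type bound is exact only on bipartite graphs.

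\section{Hardness of the BD-Type Bound}\label{sec:hard}
Testing the nonnegativity of a biquadratic form is NP-hard~\cite{LNQY2009}.
This alone does not settle the complexity of the BD-type bound, because most entries of a lifting are free variables.
We show that $\FB$ enforces the clique inequalities of an auxiliary graph, and that suitable points satisfying them with a constant factor to spare are feasible.
The model for this argument is the stable set problem, where optimization under the clique inequalities is NP-hard although Lov\'asz's stronger relaxation is tractable~\cite[Chapter~9]{GLS1988}.

\subsection{Construction of the graph}
Let $H=(V,E)$ be a graph with $N\ge2$ vertices.
Let $\omega(H)$ be its clique number, and let $\overline{\chi}(H)$ be the least number of cliques that partition $V$.
We construct a weighted graph $G_H$, whose vertices we identify with the corresponding variables.

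For each $i\in V$, take vertices $a_i,b_i,c_i$ and edges $c_ia_i,c_ib_i$ of weight $1$.
For each $e=\{i,j\}\in E$ with $i<j$, take new vertices $y_1,\dots,y_4$ (we suppress the index $e$) and the linear forms
\begin{equation}\label{eq:gadget}
\ell_1=y_1+y_2+a_i+b_i,\quad\ell_2=y_1+y_3+a_j+b_j,\quad\ell_3=y_1+y_2+y_3+y_4.
\end{equation}
On the four variables of each such form, place a complete graph with edge weight $\Lambda\coloneqq121N^{10}$.
The weights of parallel edges are added.
We define $\mu(H)$ by writing the BD-type bound of $G_H$ as $12\Lambda|E|+N+\mu(H)$.

For $\Xh\in\FB$, put
\[
s_i\coloneqq(a_i+b_i)/2,\qquad p_i\coloneqq\Xh[s_i],\qquad\delta\coloneqq\sum_\ell\Xh[\ell],
\]
where $\ell$ runs over the $3|E|$ forms \eqref{eq:gadget}.
The complete graph belonging to $\ell$ contributes $\Lambda(4-\Xh[\ell]/4)$ to the objective.
By a triangle inequality, the two edges at $c_i$ contribute at most $1+p_i$, with equality if $\Xh[a_i+c_i]=0$.
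Hence the objective value is at most
\begin{equation}\label{eq:objective}
12\Lambda|E|+N+\sum_{i\in V}p_i-\frac{\Lambda\delta}{4},
\end{equation}
with equality if $\Xh[a_i+c_i]=0$ for all $i$.

\subsection{Upper estimate}
Below, $\|\cdot\|_1$ denotes the sum of the absolute values of the coefficients.

\begin{lemma}\label{lem:approx}
Let $M$ be a product-nonnegative lifting of $\Xh$.
For linear forms $\ell,v$ and $f\in\mathcal{Q}$, we have $|M(\ell v,f)|\le3\,\Xh[\ell]^{1/2}\|v\|_1\|f\|_1$.
\end{lemma}

\begin{proof}
It suffices to treat $v=x_i$ and $f=x_jx_k$.
Put
\[
\eta_{ijk}\coloneqq M(\ell x_i,x_jx_k)+M(\ell x_j,x_ix_k)=\frac12\sum_{\sigma=\pm1}\sigma M(\ell v_\sigma,x_kv_\sigma),
\]
where $v_\sigma\coloneqq x_i+\sigma x_j$.
Each bilinear form $(u,u')\mapsto M(uv_\sigma,u'v_\sigma)$ is positive semidefinite, and $\sum_\sigma M(uv_\sigma,uv_\sigma)=4\Xh[u]$.
The Cauchy--Schwarz inequality gives $|\eta_{ijk}|\le2\,\Xh[\ell]^{1/2}$.
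The claim follows from $2M(\ell x_i,x_jx_k)=\eta_{ijk}+\eta_{ikj}-\eta_{jki}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\Xh\in\FB$.
Every clique $K$ of $H$ satisfies $\sum_{i\in K}p_i\le1+11N^4\sqrt{\delta}$.
Consequently, $\mu(H)\le\overline{\chi}(H)+1$.
\end{proposition}

\begin{proof}
Let $M$ be a product-nonnegative lifting of $\Xh$.
Since $s_i^2=(1+a_ib_i)/2$, we have $M(1,s_i^2)=M(s_i^2,s_i^2)=p_i$.
For an edge $\{i,j\}$ with $i<j$, put $s'\coloneqq(y_1+y_2)/2$ and $s''\coloneqq(y_1+y_3)/2$.
The following identities hold in $\mathcal{Q}$:
\begin{align*}
s_i^2-s'^2&=\tfrac12\ell_1(s_i-s'),&s's''&=\tfrac18\ell_3(y_1+y_2+y_3-y_4),\\
s_j^2-s''^2&=\tfrac12\ell_2(s_j-s''),&s_is_j&=\tfrac12\ell_1s_j-\tfrac12\ell_2s'+s's''.
\end{align*}
Moreover, $M(s'^2,s''^2)=M(s's'',1)$ by the equations of a lifting.
Lemma~\ref{lem:approx} therefore gives
\begin{equation}\label{eq:edge}
|M(s_i^2,s_j^2)|\le\bigl(3+3+\tfrac32\bigr)\sqrt{\delta}\le8\sqrt{\delta},\qquad|M(s_is_j,f)|\le\tfrac92\sqrt{\delta}\,\|f\|_1.
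\end{equation}

Let $u\coloneqq\sum_{i\in K}s_i$, $g\coloneqq1-\sum_{i\in K}s_i^2$, and $h\coloneqq\sum_{i\ne j\in K}s_is_j$.
For any variable $x$, we have $g-h=(x-u)(x+u)$.
Using $\|2g-h\|_1\le N^2+N+2\le2N^2$ and \eqref{eq:edge}, we obtain
\begin{align*}
0\le M(g-h,g-h)&=M(g,g)-M(h,2g-h)\\
&\le1-\sum_{i\in K}p_i+8N^2\sqrt{\delta}+9N^4\sqrt{\delta}.
\end{align*}
This proves the first assertion.
Summing it over a partition into $\overline{\chi}(H)\le N$ cliques gives
\[
\sum_{i\in V}p_i-\frac{\Lambda\delta}{4}\le\overline{\chi}(H)+11N^5\sqrt{\delta}-\frac{\Lambda\delta}{4}\le\overline{\chi}(H)+\frac{121N^{10}}{\Lambda}.
\]
The second assertion follows from \eqref{eq:objective}.
\end{proof}

\subsection{Lower estimate}
For a graph on a vertex set $\Omega$ and $\bm{f}\in\mathbb{R}^\Omega$, let $D(\bm{f})$ be the sum of $f_\alpha f_\beta$ over all ordered pairs of distinct nonadjacent vertices.
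If the clique number is at most $k$, the Motzkin--Straus theorem~\cite{MS1965} states that $\|\bm{h}\|^2+D(\bm{h})\ge\|\bm{h}\|_1^2/k$ for all $\bm{h}\ge\bm{0}$.

\begin{lemma}\label{lem:MS}
Suppose that the clique number is at most $k$.
For every $\bm{f}\ge\bm{0}$, there exists $\bm{h}\ge\bm{0}$ such that $\bm{f}-\bm{h}$ has at most $2k$ nonzero entries and $\|\bm{h}\|_1^2\le2kD(\bm{f})$.
\end{lemma}

\begin{proof}
If $|\Omega|<2k$, take $\bm{h}=\bm{0}$.
Otherwise, let $\tau$ be the $2k$th largest entry of $\bm{f}$, and put $h_\alpha\coloneqq\min\{f_\alpha,\tau\}$.
Then $\|\bm{h}\|_1\ge2k\tau$, so $\|\bm{h}\|^2\le\tau\|\bm{h}\|_1\le\|\bm{h}\|_1^2/(2k)$.
The Motzkin--Straus theorem yields $D(\bm{f})\ge D(\bm{h})\ge\|\bm{h}\|_1^2/(2k)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $S\subseteq V$ be nonempty, let $\omega$ be the clique number of the induced subgraph $H[S]$, and let $p\coloneqq1/(96\omega)$.
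There exists $\Xh\in\FB$ such that $\delta=0$, $\Xh[a_i+c_i]=0$ for all $i\in V$, and $p_i=p$ for all $i\in S$.
Consequently, $\mu(H)\ge|S|/(96\omega)$.
\end{proposition}

\begin{proof}
\emph{Step 1: change of variables.}
Let $\mathcal{R}$ consist of the singletons of $V$ and the edges of $H$, and let $\Omega$ be the disjoint union of $S$ and $\mathcal{R}$.
For $R\in\mathcal{R}$, we call $\{R\}\cup(R\cap S)\subseteq\Omega$ a \emph{cell}.
Two distinct elements of $\Omega$ are adjacent if they lie in a common cell.
This graph induces $H[S]$ on $S$ and has no edge inside $\mathcal{R}$, so its clique number is at most $\omega+1\le2\omega$.

Introduce indeterminates $\xi_\alpha$ $(\alpha\in\Omega)$, and put $\xi_i\coloneqq0$ for $i\in V\setminus S$.
Substitute
\[
a_i=-c_i=\xi_i+\xi_{\{i\}},\qquad b_i=\xi_i-\xi_{\{i\}},
\]
and, for each edge $e=\{i,j\}$ with $i<j$,
\begin{align*}
y_1&=\xi_e-\xi_i-\xi_j,&y_2&=-\xi_e-\xi_i+\xi_j,\\
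y_3&=-\xi_e+\xi_i-\xi_j,&y_4&=\xi_e+\xi_i+\xi_j.
\end{align*}
The forms \eqref{eq:gadget} and $a_i+c_i$ become zero, and $s_i$ becomes $\xi_i$.
Every variable of $G_H$ becomes $\sum_{\alpha\in C}\pm\xi_\alpha$ for some cell $C$.

\emph{Step 2: definition of the lifting.}
Consider a vector space with basis $1$ and $\gamma_i$ $(i\in S)$, and put $\gamma_R\coloneqq1-\sum_{i\in R\cap S}\gamma_i$ for $R\in\mathcal{R}$.
Thus, $\sum_{\alpha\in C}\gamma_\alpha=1$ for every cell $C$.
For $\theta\in\{0,p/3\}$, let $B_\theta$ be the symmetric bilinear form given by
\[
B_\theta(1,1)=1,\quad B_\theta(1,\gamma_i)=B_\theta(\gamma_i,\gamma_i)=p,\quad
B_\theta(\gamma_i,\gamma_j)=\begin{cases}0&(\{i,j\}\in E),\\\theta&(\{i,j\}\notin E),\end{cases}
\]
where $i\ne j$.
Put $\pi_\alpha\coloneqq B_\theta(1,\gamma_\alpha)$, which does not depend on $\theta$, and $m_{\alpha\beta}\coloneqq B_{p/3}(\gamma_\alpha,\gamma_\beta)$.
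Direct calculation shows that
\begin{equation}\label{eq:m}
\begin{aligned}
&B_0(\gamma_\alpha,\gamma_\alpha)=m_{\alpha\alpha}&&\text{for all $\alpha$},\\
&B_0(\gamma_\alpha,\gamma_\beta)=m_{\alpha\beta}=0&&\text{for adjacent $\alpha,\beta$},\\
&m_{\alpha\beta}\ge p/3&&\text{for distinct nonadjacent $\alpha,\beta$}.
\end{aligned}
\end{equation}
For the last line, note that $m_{iR}\ge p-2p/3$ if $i\notin R$, and that $m_{RR'}\ge1-4p$.

Define a symmetric bilinear form $M$ on the quadratic forms in $\bm{\xi}$ by
\[
M(\xi_\alpha^2,\xi_\beta^2)\coloneqq B_0(\gamma_\alpha,\gamma_\beta)\ \ \text{for all $\alpha,\beta$},\qquad M(\xi_\alpha\xi_\beta,\xi_\alpha\xi_\beta)\coloneqq m_{\alpha\beta}\ \ \text{for $\alpha\ne\beta$},
\]
all other pairs of monomials being orthogonal.
If $x$ is a signed sum of the indeterminates in a cell $C$, then
\begin{equation}\label{eq:cell}
M(x^2,\xi_\alpha\xi_\beta)=M(x\xi_\alpha,x\xi_\beta)=\begin{cases}\pi_\alpha&(\alpha=\beta),\\0&(\alpha\ne\beta).\end{cases}
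\end{equation}
Indeed, for $\alpha=\beta$, the two expressions equal $\sum_{\alpha'\in C}B_\theta(\gamma_{\alpha'},\gamma_\alpha)=\pi_\alpha$ with $\theta=0$ and $\theta=p/3$, respectively.
For $\alpha\ne\beta$, nonzero terms could occur only if $\alpha,\beta\in C$, and then they vanish by \eqref{eq:m}.

By \eqref{eq:cell}, $M(x^2,\cdot)$ is the same for all variables $x$ of $G_H$.
Hence the substitution of Step~1 turns $M$ into a bilinear form on $\mathcal{Q}$.
Define $\Xh$ by $\Xh[u]\coloneqq\sum_\alpha\pi_\alpha u_\alpha^2$, where $\sum_\alpha u_\alpha\xi_\alpha$ is the image of $u$.
This matrix has unit diagonal and satisfies the equalities in the statement, and $M$ is a lifting of it by \eqref{eq:cell}.

\emph{Step 3: product-nonnegativity.}
Let $u=\sum_\alpha u_\alpha\xi_\alpha$ and $v=\sum_\alpha v_\alpha\xi_\alpha$.
Put $f_\alpha\coloneqq u_\alpha v_\alpha$, and write
\[
\sum_\alpha f_\alpha\gamma_\alpha=\phi_0+\sum_{i\in S}\phi_i\gamma_i,\qquad\text{so that}\quad\phi_i=f_i-\sum_{R\ni i}f_R.
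\]
With $\bm{\phi}\coloneqq(\phi_i)_{i\in S}$, we have
\[
M(uv,uv)=\phi_0^2+2p\phi_0\sum_{i\in S}\phi_i+p\|\bm{\phi}\|^2+\frac12\sum_{\alpha\ne\beta}m_{\alpha\beta}(u_\alpha v_\beta+u_\beta v_\alpha)^2.
\]
Let $\bm{f}^+$ and $\bm{f}^-$ be the positive and negative parts of $\bm{f}$, and let $\Delta\coloneqq D(\bm{f}^+)+D(\bm{f}^-)$.
Note that
\[
(u_\alpha v_\beta+u_\beta v_\alpha)^2\ge4\max\{f_\alpha f_\beta,0\}=4(f_\alpha^+f_\beta^++f_\alpha^-f_\beta^-).
\]
Completing the square in $\phi_0$ and using \eqref{eq:m}, we obtain
\begin{equation}\label{eq:lower}
M(uv,uv)\ge p\Bigl(\|\bm{\phi}\|^2+\frac23\Delta-p\|\bm{\phi}\|_1^2\Bigr).
\end{equation}

Apply Lemma~\ref{lem:MS} with $k=2\omega$ to $\bm{f}^+$ and $\bm{f}^-$.
We get $\bm{f}=\bm{f}'+\bm{f}''$, where $\bm{f}'$ has at most $8\omega$ nonzero entries and $\|\bm{f}''\|_1^2\le8\omega\Delta$.
Each column of the linear map $\bm{f}\mapsto\bm{\phi}$ has at most two nonzero entries, and these are $\pm1$.
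Hence, outside a set of at most $16\omega$ coordinates, $\bm{\phi}$ agrees with a vector of $1$-norm at most $2\|\bm{f}''\|_1$.
Therefore,
\[
\|\bm{\phi}\|_1^2\le\bigl(4\sqrt{\omega}\,\|\bm{\phi}\|+2\|\bm{f}''\|_1\bigr)^2\le32\omega\|\bm{\phi}\|^2+64\omega\Delta.
\]
As $p=1/(96\omega)$, the right-hand side of \eqref{eq:lower} is nonnegative.
Theorem~\ref{thm:BDcut} gives $\Xh\in\FB$, and the estimate of $\mu(H)$ follows from \eqref{eq:objective}.
\end{proof}

\subsection{NP-hardness and strict inclusions}
\begin{theorem}\label{thm:hard}
It is NP-hard to compute the BD-type bound for the max-cut problem within an additive error of $1$, even if the weights are nonnegative integers bounded by a polynomial in the number of vertices.
\end{theorem}

\begin{proof}
Let $\varrho\ge1$ be the maximum of $|S|/\omega(H[S])$ over nonempty $S\subseteq V$.
Removing a largest clique from an induced subgraph removes at least a fraction $1/\varrho$ of its vertices.
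Repeating this step shows that $\overline{\chi}(H)\le\varrho(1+\ln N)$.
Propositions~\ref{prop:upper} and \ref{prop:lower} now give
\[
\frac{\overline{\chi}(H)}{96(1+\ln N)}\le\mu(H)\le\overline{\chi}(H)+1.
\]
The graph $G_H$ is constructed in polynomial time.
Thus, knowing its BD-type bound within $1$ determines $\overline{\chi}(H)$, the chromatic number of the complement of $H$, within a factor $O(\log N)$.
By Zuckerman's theorem~\cite{Zuckerman2007}, approximating the chromatic number within $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$.
\end{proof}

The same construction separates the three sets in Corollary~\ref{cor:sandwich} without any assumption on complexity classes.

\begin{corollary}
Each of the inclusions $\FA\subseteq\FB\subseteq\mathcal{F}_\triangle$ is strict for some $n$.
\end{corollary}

\begin{proof}
Suppose that the matrix of Proposition~\ref{prop:lower} with $S=V$ has a positive semidefinite lifting $M$.
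By \eqref{eq:edge}, $M(s_i^2,s_j^2)=0$ for all $\{i,j\}\in E$.
The matrix of $M$ on $1$ and the $s_i^2$ is then feasible for the standard SDP defining the Lov\'asz number $\vartheta(H)$.
Hence $N/(96\omega(H))\le\vartheta(H)$.
This fails with high probability for a large random graph with edge probability $1/2$, which has $\omega(H)=O(\log N)$ and $\vartheta(H)=O(\sqrt{N})$~\cite{Juhasz1982}.

For the second inclusion, take $H=K_7$, $S=V$, and $p=1/6$, and define $\Xh\in\Las_1$ as in Step~2 above.
It has $\delta=0$ and $\sum_ip_i=7/6$, so $\Xh\notin\FB$ by Proposition~\ref{prop:upper}.
Any three variables involve the indeterminates $\xi_i$ $(i\in V)$ only for $i$ in some set of size six.
Choose one $i$ in this set uniformly at random, put $\gamma_i=1$ and $\gamma_j=0$ for $j\ne i$, and let $\xi_\alpha=\pm\gamma_\alpha$ with independent uniform signs.
The three variables then take values $\pm1$, and their second moments are the corresponding entries of $\Xh$.
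Hence $\Xh\in\mathcal{F}_\triangle$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In this study, we identified the three GDNN relaxations of rank-one SDP with fixed trace.
The NN-type hierarchy runs through the even orders of Lasserre's hierarchy from order four, and the ZVP-type hierarchy reaches the same relaxations at levels $2,4,6,\dots$.
For max-cut, the ZVP-type GDNN cone gives the trivial bound, and the NN-type cone is exact up to eight vertices.
The BD-type cone gives an NP-hard bound that is dominated by the Anjos--Wolkowicz relaxation.

Two questions remain.
First, for the general problem \eqref{eq:problem} and odd $r\ge3$, we have shown only that $\Las_{r+2}\subseteq\FZ{r}\subseteq\Las_{r+1}$.
We identified the odd levels and the zeroth level only for max-cut.
Second, our proofs use that the auxiliary matrix $\bm{P}$ is a multiple of $\bm{X}$ at every feasible point.
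This fails when the rank bound is at least two, and it would be interesting to know what the three relaxations compute in that case.

\end{document}
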